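# FROM EDGES TO GRAPHS: POLYNOMIALLY MANY COMPETENT EXPERTS IDENTIFY A CAUSAL ENSEMBLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayes voting over causal graphs needs a prior and one competence matrix per expert, all indexed by exponentially many DAGs. Known worst-case criteria for identifying these parameters from votes call for exponentially many experts. We ask whether competence on single edges removes this obstacle, and show that it does. Suppose that, whatever the true DAG on $d$ nodes, each expert's most likely answer on each node pair is the correct one. Then $22d^4$ conditionally independent experts identify the whole graph-level model. No margin is assumed, and an expert's errors on different edges may be arbitrarily dependent. More than $2d(d-1)$ experts are necessary. Under a margin $\gamma\ge1/\mathrm{poly}(d)$, the required number is $\min\{\gamma^{-2},d^2\}$ up to logarithmic factors. The main tool is a dimension inequality for pointwise products of real vector spaces. It also shows that $m$ points separated by $D$ hyperplanes admit polynomial interpolation in degree $4D\log_2m$.

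## 1 INTRODUCTION

Causal discovery algorithms often disagree, and an ensemble must decide how far to trust each one. Vo, Li & Gong (2026) model each algorithm as a noisy expert, with a transition matrix from the true graph to the reported graph. Given these matrices and a prior, Bayes voting is the optimal way to aggregate the reports. The parameters must, however, be learned without ground truth.

Their identification result asks for $2m-1$ informative experts when the hidden object has $m$ states. For whole graphs, $m=2^{\Theta(d^2)}$. They work instead with single node pairs, where $m=3$, and assume that the experts are *competent*: the correct state is the most likely answer. Competency serves there only to fix the labelling of the states.

Passing to node pairs has a price. It discards the dependence between edges. It also presumes that the votes on a pair are independent given the state of that pair, which does not follow from independence given the graph. For example, if a neighbouring collider helps all experts orient an edge, their votes on that edge remain correlated given its state.

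This suggests a question that connects the two levels: *if experts are competent edge by edge, how many are needed to identify the model on whole graphs?* Counting ranks does not settle it, because such experts can have matrices of rank $O(d^2)$. Concentration does not settle it either, because their advantage can be arbitrarily small.

**Contributions.** We prove that $O(d^4)$ experts suffice (Theorem 1). In contrast, competency on whole graphs, even combined with edge competency on average, saves at most six of the $2m-1$ experts (Proposition 1). Theorem 1 follows from a general result: a mixture of $m$ product distributions is identified by $O(D\log m)$ views, provided each view separates the components by $D$ threshold tests (Theorem 2). Under a margin, we give upper and lower bounds that match up to logarithmic factors, and up to constants in a wide range (Theorems 3 and 4).

## 2 PRELIMINARIES

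**Notation.** Write $[n]=\{1,\dots,n\}$. Let $\Omega$ be the set of pairs $(u,v)$ with $u<v$ in $[d]$, where $d\ge2$, and put $E=|\Omega|=\binom d2$. A DAG $G$ gives each $\omega\in\Omega$ a state $G(\omega)\in\{\to,\leftarrow,\varnothing\}$. An arrow $u\to v$ with $u<v$ is *forward*. The symbol $\preceq$ denotes the positive semidefinite order.

**Voting Model.** Let $\mathcal G$ be a set of $m\ge2$ hidden states. A *model* $\theta=(\pi,T_1,\dots,T_n)$ consists of a strictly positive prior $\pi$ on $\mathcal G$ and one stochastic matrix per expert. The row $T_i(\cdot\mid G)$ is the law of the vote $X_i$, on a finite set, when the truth is $G$. In the causal setting, states and votes are DAGs on $[d]$. We suppress the conditioning on the experts' common input. We keep the independence assumption of Vo et al. throughout.

**Assumption 1 (Independence Given the Graph).** *The law of the voting profile is*
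$$\mathbb P_\theta(x_1,\dots,x_n)=\sum_{G\in\mathcal G}\pi_G\prod_{i=1}^nT_i(x_i\mid G).\tag{1}$$

A *relabelling* of $\theta$ applies one permutation of $\mathcal G$ to $\pi$ and to the rows of every $T_i$. We call $\theta$ *identifiable* if every parameter with the same law is a relabelling of $\theta$. The competing parameter may use any stochastic matrices and may have zeros in its prior.

**Products of Subspaces.** For subspaces $V,W\subseteq\mathbb R^{\mathcal G}$, let $VW$ be the span of the pointwise products $fg$ with $f\in V$ and $g\in W$. Powers $V^t$ are defined accordingly, with $V^0$ the constants. We write $W|_S$ for the restriction to $S\subseteq\mathcal G$. The *rank density* of $W$ is
$$\beta(W)=\min_{\emptyset\ne S\subseteq\mathcal G}\frac{\dim W|_S}{|S|}.$$
Let $V_i$ be the column space of $T_i$. It contains the constant function $1$. The joint votes of a group $I$ of experts have a transition matrix with column space $\prod_{i\in I}V_i$.

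## 3 IDENTIFYING GRAPH-LEVEL COMPETENCIES

### 3.1 IDENTIFICATION VIA EDGE-WISE COMPETENCY

**Condition 1 (Edge-wise Competency).** *Expert $i$ is edge-wise competent if, for all $G\in\mathcal G$, $\omega\in\Omega$ and $s\ne G(\omega)$,*
$$\mathbb P\big(X_i(\omega)=G(\omega)\mid G\big)-\mathbb P\big(X_i(\omega)=s\mid G\big)>0.$$
*The expert has margin $\gamma\ge0$ if, in addition, all these differences are at least $\gamma$.*

The condition constrains only single-edge marginals. It allows the accuracy on one edge to depend on the entire true graph.

**Theorem 1 (Graph-Level Identifiability).** *Let $\mathcal G$ be any set of $m\ge2$ DAGs on $[d]$. A model with*
$$n\ge54E\log_2m+5$$
*edge-wise competent experts is identifiable, and no other model satisfying Condition 1 has the same law. In particular, $n\ge22d^4$ always suffices.*

See Appendix B.1 for the proof. For DAGs of in-degree at most $k$ we have $m\le d^{kd}$, so $O(kd^3\log d)$ experts suffice.

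The theorem extends the consistency guarantee of Vo et al. to whole graphs with an ensemble of polynomial size. Let $\mathbb P_N$ be the empirical law of $N$ i.i.d. profiles from (1). Let $W_c$ be the optimal transport cost for a ground cost $c$ that is zero on the diagonal and positive elsewhere.

**Corollary 1 (Consistency).** *In the setting of Theorem 1, let $\hat\theta_N$ minimize $W_c(\mathbb P_N,\mathbb P_{\theta'})$ over all parameters $\theta'$. Label each component of $\hat\theta_N$ by the first expert's most likely edge states. Then $\hat\theta_N\to\theta$ almost surely.*

Vo et al. consider two other forms of competency. One makes the true graph the most likely output. The other concerns the $3\times3$ edge matrices, which average over the rest of the graph. Even together, they cannot replace Condition 1.

**Proposition 1 (Other Forms of Competency Do Not Suffice).** *Let $\mathcal G$ contain all $m$ DAGs on $d\ge3$ nodes, and let $n\le2m-8$. There are two models with the same law, not relabellings of each other, in which every expert satisfies:*

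*(a) $T_i(G\mid G)>T_i(H\mid G)$ for all $H\ne G$;*

*(b) $\mathbb P(X_i(\omega)=s\mid G(\omega)=s)\ge3/4$ for all $\omega$ and $s$.*

The construction is in Appendix B.2.

### 3.2 IDENTIFICATION VIA SEPARATING TESTS

The proof of Theorem 1 uses one geometric consequence of Condition 1: a few hyperplanes separate all the rows of $T_i$. In this subsection, states and votes range over arbitrary finite sets.

**Condition 2 (Separation).** *A subspace $V\subseteq\mathbb R^{\mathcal G}$ containing $1$ is $D$-separating if there are $f_1,\dots,f_D\in V$ such that any two distinct states $G,H$ satisfy $f_e(G)f_e(H)<0$ for some $e$. Expert $i$ is $D$-separating if $V_i$ is.*

Equivalently, the state is determined by whether the expectations of $D$ statistics of the vote lie above or below given thresholds. The following inequality turns this sign information into dimension.

**Proposition 2 (Square-Root Inequality).** *If $V$ is $D$-separating and $W$ contains $1$, then*
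$$\beta(W^2V^D)\ge\sqrt{\beta(W)}.$$

For $W=V^0$, this is an instance of Forster's (2002) sign-rank bound. Allowing any $W$ makes it possible to iterate. Since $\beta(V^0)=1/m$, we obtain
$$\beta\big(V^{(2^j-1)D}\big)\ge m^{-1/2^j}\qquad(j\ge0).\tag{2}$$

**Corollary 2 (Interpolation).** *Let $m\ge2$ points of a real affine space lie in distinct open cells of an arrangement of $D$ hyperplanes. Every real function on these points is the restriction of a polynomial of degree less than $4D\log_2m$.*

Both statements are proved in Appendix B.3. They involve neither the ambient dimension nor the distances from the points to the hyperplanes.

Powers of one space describe identical experts. A Plünnecke-type argument, given in Appendix B.4, transfers (2) to different experts at the cost of a constant factor.

**Theorem 2 (Identifiability from Separating Experts).** *A model with $n\ge18D\log_2m+5$ experts, each $D$-separating, is identifiable. The tests may differ between experts.*

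The linear dependence on $D$ is necessary: $D+1$ distinct collinear rows are $D$-separated and require $2D+1$ experts (Lemma 1).

The theorem also covers other feature levels. If features with $m_\omega$ states jointly determine the graph, feature-wise competency gives $D=\sum_\omega\binom{m_\omega}2$. Thus $O(d^4)$ experts also suffice for CPDAGs, cyclic graphs and mixed graphs with bidirected edges.

## 4 CHOOSING THE NUMBER OF EXPERTS

Let $\mathcal G$ now contain all DAGs on $[d]$. Define $n^*(d,\gamma)$ as the least $n$ such that distinct models with $n$ experts of margin $\gamma$ always have distinct laws. Theorem 1 gives $n^*(d,\gamma)\le22d^4$ for every $\gamma\ge0$.

**Theorem 3 (Upper Bounds under a Margin).** *For $0<\gamma\le1$, put $J=1+\lfloor\log_2(1/\gamma)\rfloor$. Then*

*(i) $n^*(d,\gamma)\le4\gamma^{-2}\ln(4E)+3$;*

*(ii) $n^*(d,\gamma)\le12E\lceil\tfrac32J\ln(6E)\rceil+1$.*

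Part (i) is the usual jury argument, which needs enough experts for plurality voting to recover the graph. Part (ii) depends only logarithmically on the margin.

**Theorem 4 (Lower Bounds).**

*(i) If $\gamma\le1/(8d^2)$, then $n^*(d,\gamma)\ge2d(d-1)+1$. With fewer experts, even the prior probability of a single arrow can be undetermined.*

*(ii) Let $d\ge3$, $0<\gamma\le1/12$ and $b=\min\{\lfloor1/(128\gamma^2)\rfloor,\lfloor E/2\rfloor\}$. Then*
$$n^*(d,\gamma)>\frac b{25}\ln\lfloor E/b\rfloor.$$

The proofs are in Appendices B.5 and B.6.

## 5 RESULTS AND DISCUSSION

Table 1 collects the bounds, with $\epsilon>0$ and $C\ge1$ fixed.

*Table 1: Number of experts needed to identify the model on all $m=2^{\Theta(d^2)}$ DAGs.*

| Assumption on each expert | Necessary | Sufficient |
|---|---|---|
| (a) and (b) of Proposition 1 | $2m-7$ | $2m-1$ (known) |
| Condition 1, no margin | $2d(d-1)+1$ | $22d^4$ |
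| Margin $d^{-C}\le\gamma\le1/d$ | $\Omega(d^2)$ | $O(d^2\log^2d)$ |
| Margin $d^{-1+\epsilon}\le\gamma\le1/12$ | $\Omega(\gamma^{-2}\log d)$ | $O(\gamma^{-2}\log d)$ |

**Key Takeaways.** **(F1)** The level at which competency holds is decisive. Making the true graph the most likely output leaves the requirement exponential. Making each true edge state the most likely one, for every graph, brings it down to a polynomial.

**(F2)** For large margins, identification takes the same order of experts as the plurality bound. Near $\gamma=1/d$ the two part ways. The plurality bound keeps growing like $\gamma^{-2}$, while the number needed for identification stays bounded as $\gamma\to0$.

**(F3)** Five experts suffice in the edge-level theorem of Vo et al. because the three-state mixture for that edge is assumed to be correctly specified. Under Assumption 1 and Condition 1 alone, even one edge can require order $d^2$ experts.

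## 6 LIMITATIONS AND CONCLUSION

Edge-wise competency reduces the number of experts needed for graph-level identification from exponential to polynomial. Without a margin we have not found the exact order, which lies between $d^2$ and $d^4$. By Theorem 3, examples needing $d^{2+\epsilon}$ experts would have superpolynomially small margins.

Our results concern the law (1), in which the hidden graph is drawn anew for each profile. Repeated runs under one fixed graph do not sample this law. The model also has exponentially many parameters, and we claim no polynomial bound on sample size or running time.

## REFERENCES

- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense quantum coding and quantum finite automata. *J. ACM*, 2002.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
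- E. Bonilla, H. Zhao and D. Steinberg. Causal preference elicitation. arXiv:2602.01483, 2026.
- A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.*, 1979.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.
- H. Hatami and V. de Quehen. On the additive bases problem. arXiv:1607.00563, 2016.
- J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
- C. Lecouvey. Plünnecke and Kneser type theorems for dimension estimates. *Combinatorica*, 2014.
- D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
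- B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.
- D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 2012.
- L. Rónyai, L. Babai and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 2001.
- N. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics*, 2000.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- B. Tahmasebi, S. Motahari and M. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.
- H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.*, 1963.
- R. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164, 2022.
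- V. Vo, H. Li and M. Gong. Causal discovery in the wild: a voting-theoretic ensemble approach. 2026.

# Appendix

## A RELATED WORK

### A.1 IDENTIFIABILITY OF LATENT CLASS MODELS

Equation (1) is the model of Dawid & Skene (1979). The threshold $2m-1$ goes back to binomial mixtures (Teicher, 1963). It is sharp for mixtures of products with separated components (Tahmasebi et al., 2018; Gordon et al., 2023). Far fewer views suffice for generic parameters (Allman et al., 2009), but such results exclude an exceptional set. Theorem 4 shows that this set contains edge-wise competent ensembles.

Rank information can lower the threshold (Kruskal, 1977; Sidiropoulos & Bro, 2000; Lovitz & Petrov, 2021; Vandermeulen & Saitenmacher, 2022). Applied to the individual experts, these criteria all require $\sum_i(\operatorname{rank}T_i-1)\ge2m-1$.

Under Condition 1, this can still demand exponentially many experts. Consider an expert who picks a uniformly random pair and reports its state correctly. The expert orders the nodes uniformly at random, treating that pair as one consistently ordered block. Every other pair is oriented along the order and kept with probability $2/3$. This expert outputs DAGs and has margin $1/E$, yet its matrix has rank at most $3E$.

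Bonilla et al. (2026) use a condition like Condition 1 to recover one fixed graph from infinitely many answers. Our problem is to recover the unknown noise model from a bounded number of experts.

### A.2 SIGN PATTERNS AND PRODUCT SETS

For points with distinct *zero* patterns, a triangular-matrix argument gives interpolation in degree $D$ (Rónyai et al., 2001). That argument does not apply to signs. Our proof of Proposition 2 combines the scaling of Barthe (1998) and Forster (2002) with the $\ell_4$ position of Lewis (1978).

The passage to different experts follows the strategy that Hatami & de Quehen (2016) used for additive bases. It relies on the argument of Petridis (2012), whose linear form is due to Lecouvey (2014). We include proofs of the versions we need.

## B PROOFS

### B.1 PROOFS FOR THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* For each $\omega$ and each two-element set $\{s,s'\}$ of edge states, listed in a fixed order, define
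$$f_{i,\omega,s,s'}(G)=\mathbb P(X_i(\omega)=s\mid G)-\mathbb P(X_i(\omega)=s'\mid G).\tag{3}$$
This function lies in $V_i$. It is positive when $G(\omega)=s$ and negative when $G(\omega)=s'$. Each expert is therefore $3E$-separating, and Theorem 2 gives identifiability.

Under Condition 1, a row determines its own label through its most likely edge states. Only the trivial relabelling preserves the condition. Finally, $m\le3^E$ and $54E^2\log_23+5\le22d^4$. ∎

*Proof of Corollary 1.* On a finite set, $W_c$ lies between two positive multiples of the total variation distance. Almost surely $\mathbb P_N\to\mathbb P_\theta$, so minimality gives $\mathbb P_{\hat\theta_N}\to\mathbb P_\theta$.

The parameter space, with zeros allowed in the prior, is compact, and (1) is continuous. Hence every limit point of $\hat\theta_N$ is one of the finitely many relabellings of $\theta$. The inequalities in Condition 1 are strict, so near each relabelling the stated rule restores the correct labels. ∎

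### B.2 PROOF FOR PROPOSITION 1

We use a local form of the classical moment obstruction (Teicher, 1963).

**Lemma 1.** *Let $R_t$, $t\in[0,1]$, be probability vectors depending affinely on $t$. Let $M\ge2$, $0<t_1<\dots<t_M<1$ and $\pi_1,\dots,\pi_M>0$. There are arbitrarily close $(\pi',t')$ with $\pi_1'\ne\pi_1$ and*
$$\sum_k\pi'_kR_{t'_k}^{\otimes n}=\sum_k\pi_kR_{t_k}^{\otimes n}\qquad(0\le n\le2M-2).$$

*Proof.* It suffices to preserve the moments $\sum_k\pi_kt_k^a$ for $a\le2M-2$. Consider the map from $(\pi,t)$ to the moments of orders $0,\dots,2M-1$. Its derivative sends $(\dot\pi,\dot t)$ to the functional
$$g\mapsto\sum_k\big(\dot\pi_kg(t_k)+\pi_k\dot t_kg'(t_k)\big)$$
on polynomials of degree at most $2M-1$. By Hermite interpolation, the derivative is invertible. So there is a smooth curve through $(\pi,t)$ along which only the last moment changes, at unit speed. For its tangent, the functional above is the coefficient of $t^{2M-1}$.

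Put $\ell(t)=\prod_{k>1}(t-t_k)/(t_1-t_k)$ and $g(t)=(1-2\ell'(t_1)(t-t_1))\ell(t)^2$. The functional takes the value $\dot\pi_1$ on $g$. Since $\ell'(t_1)<0$, the polynomial $g$ has degree exactly $2M-1$. Hence $\dot\pi_1\ne0$. ∎

*Proof of Proposition 1.* All experts are identical. Give prior mass $0.3$ to each of the empty DAG, the complete forward DAG and its reverse. On these three graphs the experts make no errors. Each state of each pair occurs in exactly one of the three. So (b) holds however the remaining mass $0.1$ is distributed.

Spread that mass evenly over the other DAGs $G_1,\dots,G_M$, where $M=m-3$. Put $t_k=k/(M+1)$ and
$$g_k(t)=2tt_k-t_k^2=t^2-(t-t_k)^2\in[-1,1].$$
Let $\bar g$ be the average of the $g_k$. Then
$$R_t(G_k)=\frac1M+\frac{g_k(t)-\bar g(t)}{4M}$$
is a probability vector affine in $t$. Its unique mode is $G_k$ when $t$ is near $t_k$.

Set $T_i(\cdot\mid G_k)=R_{t_k}$. For $n\le2M-2=2m-8$, Lemma 1 gives a different model with the same law, also satisfying (a) and (b). Property (a) fixes the labels, so the two models are not relabellings of each other. ∎

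### B.3 PROOFS FOR PROPOSITION 2 AND COROLLARY 2

**Lemma 2 (Barthe–Forster Scaling).** *Let $Y\subseteq\mathbb R^S$ have dimension $r=\rho|S|>0$, with $\dim Y|_Z\ge\rho|Z|$ for all $Z\subseteq S$. For each $\varepsilon>0$ there is a positive function $\nu$ such that the orthogonal projector $P$ onto $\nu Y$ has all diagonal entries at most $\rho+\varepsilon$.*

*Proof.* Let the columns of $F$ form a basis of $Y$. For $z\in\mathbb R^S$ set
$$\phi(z)=\ln\det\big(F^\top\operatorname{diag}(e^z)F\big)-\rho\sum_Gz_G.$$
By Cauchy–Binet, the determinant equals $\sum_B\det(F_B)^2\exp(\sum_{G\in B}z_G)$, summed over the row bases $B$.

Order the rows so that $z_1\ge z_2\ge\cdots$, and choose $B$ greedily. Then $|B\cap[j]|\ge\rho j$, with equality at $j=|S|$. Summation by parts gives
$$\sum_{j\in B}z_j-\rho\sum_jz_j=\sum_{j<|S|}\big(|B\cap[j]|-\rho j\big)(z_j-z_{j+1})\ge0.$$
Thus $\phi\ge\min_B\ln\det(F_B)^2>-\infty$.

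The function $\phi(z)+\varepsilon\sqrt{1+\|z\|^2}$ therefore has a minimizer, and there $\|\nabla\phi\|\le\varepsilon$. With $\nu=e^{z/2}$, differentiation gives $\partial\phi/\partial z_G=P_{GG}-\rho$. ∎

**Lemma 3 (Lewis Position).** *Let $U\subseteq\mathbb R^S$ have dimension $w$ and contain a nowhere-zero function. There is a symmetric $S\times S$ matrix $C$ with nonnegative entries and range in $U^2$ such that $0\preceq C\preceq I$ and $\operatorname{tr}C=w$.*

*Proof.* Let $a_G\in\mathbb R^w$ be the rows of a basis matrix of $U$. They are nonzero and span $\mathbb R^w$. Minimize
$$\tfrac12\sum_G(a_G^\top Qa_G)^2-\ln\det Q$$
over positive definite $Q$. The first term is at least a positive multiple of $(\operatorname{tr}Q)^2$, so a minimizer exists. It satisfies $\sum_G(a_G^\top Qa_G)a_Ga_G^\top=Q^{-1}$. For $b_G=Q^{1/2}a_G$, this reads
$$\sum_G\|b_G\|^2b_Gb_G^\top=I.\tag{4}$$

Define $C_{GH}=\langle b_G,b_H\rangle^2$. This is the Gram matrix of the vectors $b_G\otimes b_G$, and each column is the square of an element of $U$. Taking traces in (4) gives $\operatorname{tr}C=w$.

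Equation (4) also gives $\sum_HC_{GH}\|b_H\|^2=\|b_G\|^2$. A nonnegative matrix that fixes a positive vector is similar to a stochastic matrix. Hence $C\preceq I$. ∎

*Proof of Proposition 2.* Adding small constants to the tests, we may assume that $f_1,\dots,f_D$ vanish nowhere. Put $Y=W^2V^D$ and $\rho=\beta(Y)$. Choose a set $S$ attaining this minimum, and restrict all functions to $S$. Let $r=\rho|S|$ and $w$ be the dimensions of the restricted spaces $Y$ and $W$. Lemma 2 applies to $Y$ and supplies $\nu$ and $P$.

**We first bound one matrix for each product of tests.** For $A\subseteq[D]$, put $f_A=\prod_{e\in A}f_e\in V^D$ and $\Sigma_A=\operatorname{diag}(\operatorname{sgn}f_A)$. Apply Lemma 3 to the $w$-dimensional space $(\nu|f_A|)^{1/2}W$. This gives a matrix $C_A$ with range in $\nu|f_A|W^2$.

The matrix $K_A=\Sigma_AC_A\Sigma_A$ then has range in $\nu f_AW^2\subseteq\nu Y$. It also satisfies $0\preceq K_A\preceq I$. Therefore $K_A=PK_AP\preceq P$, that is,
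$$C_A\preceq\Sigma_AP\Sigma_A.\tag{5}$$

**We now average over all $A$.** Let $\bar C$ and $\bar K$ be the averages of $C_A$ and $K_A$. For $G\ne H$, separation gives
$$2^{-D}\sum_A\operatorname{sgn}\big(f_A(G)f_A(H)\big)=\prod_{e=1}^D\frac{1+\operatorname{sgn}(f_e(G)f_e(H))}2=0.$$
So the average of $\Sigma_AP\Sigma_A$ is the diagonal part of $P$. By (5), $\bar C\preceq(\rho+\varepsilon)I$.

Each $C_A$ has nonnegative entries, so $|\bar K_{GH}|\le\bar C_{GH}$. Consequently, for every vector $x$,
$$x^\top\bar Kx\le|x|^\top\bar C\,|x|\le(\rho+\varepsilon)\|x\|^2.$$
The positive semidefinite matrix $\bar K$ has trace $w$. Its range lies in $\nu Y$, so its rank is at most $r$. It follows that $w\le r(\rho+\varepsilon)$. Letting $\varepsilon\to0$ gives $\beta(W)\le w/|S|\le\rho^2$. ∎

**Lemma 4.** *If $\beta(W)>1/2$ and $\beta(W')>1/2$, then $WW'=\mathbb R^{\mathcal G}$.*

*Proof.* Suppose $c\ne0$ is orthogonal to $WW'$, and let $S$ be its support. Then $cW|_S$ and $W'|_S$ are orthogonal subspaces of $\mathbb R^S$, each of dimension greater than $|S|/2$. This is impossible. ∎

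*Proof of Corollary 2.* The space $V$ of affine functions on the points is $D$-separating. Choose $j$ with $\log_2m<2^j\le2\log_2m$, and put $t=(2^j-1)D$. By (2), $\beta(V^t)>1/2$. By Lemma 4, $V^{2t}$ contains every function, and $2t<4D\log_2m$. ∎

### B.4 PROOF FOR THEOREM 2

**Lemma 5 (Linear Plünnecke Inequality).** *Let $V,X\subseteq\mathbb R^S$ be subspaces with $1\in V$ and $X\ne0$. Put $\kappa=\dim(XV)/\dim X$. If $\dim(X'V)\ge\kappa\dim X'$ for all subspaces $X'\subseteq X$, then $\dim(XV^t)\le\kappa^t\dim X$ for all $t\ge1$.*

*Proof.* We show that $\dim(XVQ)\le\kappa\dim(XQ)$ whenever $Q$ is spanned by nowhere-zero functions. We induct on their number, starting from $Q=0$.

Write $Q=Q'+\mathbb Rz$ and put $X'=\{x\in X:xz\in XQ'\}$. Multiplication by $z$ is injective, so
$$\dim(XQ)=\dim(XQ')+\dim X-\dim X'.$$
Since $X'Vz\subseteq XVQ'\cap XVz$, we obtain
$$\dim(XVQ)\le\dim(XVQ')+\dim(XV)-\dim(X'V)\le\kappa\dim(XQ).$$
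A space containing $1$ is spanned by nowhere-zero functions. We may therefore take $Q=V^{t-1},\dots,V^0$ in turn. ∎

**Lemma 6 (Adding One Expert).** *If $V$ and $W$ contain $1$, then for every integer $t\ge1$,*
$$\beta(WV)\ge\beta(W)^{1-1/t}\beta(V^t)^{1/t}.$$

*Proof.* Call the right side $\alpha$, and put $\delta=\beta(V^t)$. We prove $\dim(WV)|_S\ge\alpha|S|$ by induction on $|S|$, the empty case being trivial. All products below are taken in $\mathbb R^S$.

For $Z\subseteq S$, let $W_Z$ consist of the elements of $W|_S$ that vanish outside $Z$. Choose a nonempty $Z$ maximizing $\rho=\dim W_Z/|Z|$. The choice $Z=S$ shows that $\rho\ge\beta(W)>0$.

Choose a nonzero subspace $X\subseteq W_Z$ minimizing $\kappa=\dim(XV)/\dim X$. Let $Z'$ be the union of the supports of its elements. By maximality of $\rho$, we have $\dim X\le\rho|Z'|$. Some element of $X$ is nonzero throughout $Z'$, so $\dim(XV^t)\ge\delta|Z'|$. Lemma 5 now gives $\kappa^t\ge\delta/\rho$. Hence
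$$\dim(W_ZV)\ge\kappa\rho|Z|\ge\rho^{1-1/t}\delta^{1/t}|Z|\ge\alpha|Z|.$$
The space $W_ZV$ lies in the kernel of the restriction from $(WV)|_S$ onto $(WV)|_{S\setminus Z}$. Adding the induction hypothesis for $S\setminus Z$ completes the proof. ∎

We use Kruskal's (1977) theorem in the following form. The *Kruskal rank* of a family of vectors is the largest $k$ such that any $k$ of them are independent. Suppose the families $(x_a)$, $(y_a)$, $(z_a)$, indexed by $a\in[m]$, have Kruskal ranks summing to at least $2m+2$. Then every expression of $\sum_ax_a\otimes y_a\otimes z_a$ as a sum of at most $m$ nonzero product tensors has the same terms, up to order.

**Lemma 7.** *Suppose two disjoint groups of experts each satisfy $\prod_iV_i=\mathbb R^{\mathcal G}$, and some expert outside them has pairwise distinct rows. Then the model is identifiable.*

*Proof.* View (1) as a three-way tensor, with all remaining experts in the third group. The first two families of rows have Kruskal rank $m$. The third consists of distinct probability vectors, so its Kruskal rank is at least $2$.

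Kruskal's theorem determines the terms $\pi_G\bigotimes_iT_i(\cdot\mid G)$ up to order. The total mass of a term is $\pi_G$, and its normalized marginals are the rows $T_i(\cdot\mid G)$. ∎

*Proof of Theorem 2.* Put $\ell=\log_2m$ and $k=\lceil9D\ell/2\rceil$. We claim that any $k$ of the experts satisfy $\beta(V_1\cdots V_k)>1/2$.

Let $\lambda_i=-\log_2\beta(V_1\cdots V_i)$. This sequence is nonincreasing and starts at $\lambda_0=\ell$. Suppose that $\lambda_k\ge1$.

For each $i<k$, choose $j\ge1$ such that $x=\ell/2^j$ lies in $(\lambda_i/3,\,2\lambda_i/3]$. Put $t=(2^j-1)D<D\ell/x$. By (2), $\beta(V_{i+1}^t)\ge2^{-x}$. Lemma 6 gives
$$\lambda_i-\lambda_{i+1}\ge\frac{\lambda_i-x}t\ge\frac{x(\lambda_i-x)}{D\ell}\ge\frac{2\lambda_i^2}{9D\ell}.$$
Thus $1/\lambda_{i+1}-1/\lambda_i\ge2/(9D\ell)$. Summing over $i$ gives $1/\lambda_k>1$. This contradiction proves the claim.

By Lemma 4, any $2k$ experts have product space $\mathbb R^{\mathcal G}$. Separating experts have distinct rows, and $n\ge18D\ell+5\ge4k+1$. Lemma 7 applies. ∎

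### B.5 PROOF FOR THEOREM 3

In both parts we verify the hypothesis of Lemma 7. Condition 1 then fixes the labels.

**Part (i).** Take $k=\lfloor2\gamma^{-2}\ln(4E)\rfloor+1$ experts. Fix the truth, a pair and a wrong state. By Hoeffding's inequality, that state gets at least as many votes as the correct one with probability at most $e^{-k\gamma^2/2}<1/(4E)$. There are $2E$ such events, so edge-wise plurality returns the true graph with probability greater than $1/2$.

The matrix $[\mathbb P(\text{plurality returns }H\mid G)]_{G,H\in\mathcal G}$ is therefore strictly diagonally dominant, hence invertible. Its columns lie in $V_1\cdots V_k$. So $2k+1$ experts suffice.

**Part (ii).** We use a randomized version of Newman's (1964) product. Let $L=\lceil\frac32J\ln(6E)\rceil$ and $k=3EL$. Assign $L$ experts to each of the $3E$ tests in (3), and write $f_i\in V_i$ for the test of expert $i$. Draw $\tau_1,\dots,\tau_k$ independently and uniformly from $\{1,\frac12,\dots,2^{-(J-1)}\}$. With $\operatorname{sgn}0=1$, define
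$$p_H=\prod_{i=1}^k\big(\tau_i+\operatorname{sgn}(f_i(H))f_i\big)\in V_1\cdots V_k,\qquad B_{GH}=\frac{p_H(G)}{p_G(G)}.$$
The entry $B_{GH}$ is a product of $k$ independent ratios, each of absolute value at most $1$. Also $B_{GG}=1$.

Suppose $G(\omega)\ne H(\omega)$. For the $L$ experts who test these two states on $\omega$, the ratio is $(\tau_i-x)/(\tau_i+x)$ with $x=|f_i(G)|\in[\gamma,1]$. With probability $1/J$ we have $\tau_i/2<x\le\tau_i$, and the ratio then lies in $[0,1/3]$. The product of these $L$ ratios thus has expected absolute value at most $(1-\frac2{3J})^L\le\frac1{6E}$. Each pair has two wrong states, so
$$\mathbb E\sum_{H\ne G}|B_{GH}|\le\Big(1+\frac2{6E}\Big)^E-1\le e^{1/3}-1<\frac12.$$

By Markov's inequality, each row of $B$ is strictly diagonally dominant with probability greater than $1/2$. For any nonempty $S$, some choice of the $\tau_i$ therefore makes more than half of the rows in $S$ dominant. The principal submatrix on those rows is invertible. Hence $\beta(V_1\cdots V_k)>1/2$. By Lemmas 4 and 7, $4k+1$ experts suffice. ∎

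### B.6 PROOF FOR THEOREM 4

In both constructions the experts are identical and the starting prior is uniform. The experts make no errors on DAGs whose rows are not specified below.

**Part (i).** Enumerate the pairs as $\omega_1,\dots,\omega_E$. Put $M=2E+1$, $s_j=j/M$ and $a_j=1/(2-s_j)\in(\frac12,\frac23)$.

Let $R_0$ include the backward arrow on each $\omega_j$ independently with probability $a_j$. Let $R_1$ do the same with forward arrows. Both laws are supported on DAGs. Under $R_t=(1-t)R_0+tR_1$, the states $\leftarrow,\varnothing,\to$ of $\omega_j$ have probabilities
$$a_j(1-t),\qquad a_j(1-s_j),\qquad a_jt.$$
The most likely state is $\leftarrow$ for $t<s_j$, is $\varnothing$ for $s_j<t<1-s_j$, and is $\to$ for $t>1-s_j$. Its lead is at least half the distance from $t$ to $\{s_j,1-s_j\}$.

Over all $j$, the breakpoints are $1/M,\dots,(M-1)/M$. On the $M$ resulting intervals, the most likely states define distinct graphs $G_1,\dots,G_M$. None contains both a forward and a backward arrow, so all are DAGs.

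Set $T_i(\cdot\mid G_k)=R_{t_k}$ with $t_k=(k-\frac12)/M$. The margin is at least $1/(4M)$. After a small perturbation it is still at least $1/(8M)\ge1/(8d^2)$. For $n\le2M-2=2d(d-1)$, Lemma 1 gives a second model with the same law and a different weight on $G_1$.

Among the $G_k$, only $G_1$ has a backward arrow on $\omega_1$. The two models therefore give that arrow different prior probabilities.

**Part (ii).** The expert acts like a random access code (Ambainis et al., 2002), designed so that its output law is quadratic in the truth.

Put $K=\lfloor E/b\rfloor\ge2$. Let $k$ be the least odd integer with $k\ge8\ln K$, so that $k\le11\ln K$. By Hoeffding's inequality, any word in $\{\pm1\}^k$ has inner product above $k/2$ with at most a fraction $e^{-k/8}\le1/K$ of all words. Greedy selection thus gives a set $\mathcal C$ of $K$ words with pairwise inner products at most $k/2$.

Assign a distinct forward arrow to each $(j,c)\in[b]\times\mathcal C$. Put $q=kb$. For $z=(z_1,\dots,z_b)\in\mathcal C^b\subseteq\{\pm1\}^q$, let $G_z$ consist of the arrows $(j,z_j)$. When the truth is $G_z$, the expert draws $x=(x_1,\dots,x_b)\in\{\pm1\}^q$ with probability
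$$2^{-q}\,\frac{(\sqrt q+\langle x,z\rangle)^2}{2q}.\tag{6}$$

Let $y_{j,c}=\operatorname{sgn}\langle x_j,c\rangle$. Put $a=q^{-1/2}\,\mathbb E|\xi_1+\dots+\xi_k|$ for independent uniform signs $\xi_l$. Khinchin's inequality gives $\sqrt{k/2}\le\mathbb E|\sum_l\xi_l|\le\sqrt k$ (Szarek, 1976), so $(2b)^{-1/2}\le a\le1$. Since $y_{j,c}$ is odd in $x$, only the cross term of (6) contributes to its mean. By symmetry among the $k$ coordinates,
$$\mathbb E\,y_{j,c}=a\langle z_j,c\rangle/k.$$

Given $x$, the expert includes each arrow $(j,c)$ independently with probability $\frac12+\frac14(y_{j,c}-\frac34a)$, and includes no other arrows. The output is a DAG. The probability of presence minus that of absence equals $a/8$ if $c=z_j$, and is at most $-a/8$ otherwise. The margin is thus at least $a/8\ge(128b)^{-1/2}\ge\gamma$.

By (6), each entry of $T_i(\cdot\mid G_z)^{\otimes n}$ is a polynomial of degree at most $2n$ in $z$. If $n\le q/200$, these polynomials span a space of functions on $\{\pm1\}^q$ of dimension at most
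$$\sum_{l\le q/100}\binom ql\le(100e)^{q/100}<e^{q/11}\le K^b.$$
The $K^b$ product laws are then linearly dependent. The coefficients of a dependence sum to zero, so adding a small multiple of them to the prior gives another model with the same law. Since $q/200\ge(b/25)\ln K$, the bound follows. ∎
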